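# The Approximability of Wildcard-Based Flow Statistics Collection Under Destination-Based Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— The controller of a software-defined network can read the counters of many flows with one wildcard request. The cost-optimized flow statistics collection (CO-FSC) problem asks for requests that cover all flows and minimize the maximum cost on a switch. Xu *et al.* gave an $f$-approximation, where $f$ is the maximum route length. We determine the approximability of CO-FSC, up to a factor $O(\log\log n)$, when wildcards and forwarding are both destination-based. For $n$ switches and arbitrary request costs, we give a randomized $O(\sqrt{\log n})$-approximation. We prove that no polynomial-time algorithm achieves $o(\sqrt{\log n}/\log\log n)$, even for unit costs, unless NP has randomized quasi-polynomial-time algorithms. The natural linear relaxation has integrality gap $\Theta(\sqrt{\log n})$. In the same setting, if a request that matches $k$ flows costs $c_1k+c_2$, we obtain the factors $2+\rho$ and $O(\sqrt{\log(2+\rho)})$, where $\rho=c_2/c_1$. In particular, the OpenFlow bandwidth cost admits a 3.96-approximation, whatever the network size and route length.**

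***Index Terms*— Flow statistics collection, wildcard, routing tree, rounding, hardness of approximation.**

## I. INTRODUCTION

In a software-defined network (SDN), the switches count the traffic of each flow, and the controller polls these counters to make routing and security decisions. Polling uses switch time and control bandwidth, so it should be spread evenly over the network.

Xu *et al.* [1] proposed to do this with wildcard requests. A request names a switch and a wildcard, and returns the counters of all matching flows at that switch. Their CO-FSC problem asks for requests that cover every flow and minimize the largest switch cost. They gave an $f$-approximation, where $f$ is the maximum number of switches on a route. Covering with group budgets [2] gives the factor $O(\log m)$ for $m$ flows.

Neither guarantee uses the way in which flows are routed. The model example of a wildcard in [1] matches all flows with a given destination. If the next hop also depends only on the destination, then the requests for one destination form a tree. The controller must cut every tree, and the trees compete for the same switches. Rounding each tree independently, as in [3], gives the factor $O(\log n/\log\log n)$ for $n$ switches.

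We ask *how well the collection cost can be balanced on routing trees*. The answer is essentially $\sqrt{\log n}$. The difficulty is caused by the fixed cost of a request: when costs are proportional to the number of matched flows, the factor drops to 2. Our contributions are as follows.

1) For routing trees with arbitrary costs, we give a randomized $O(\sqrt{\log n})$-approximation. More generally, the factor is $O(\sqrt{\log n}+\log d)$ if the flows of each request continue along at most $d$ different paths (Theorem 5).
2) For routing trees on which a request with $k$ flows costs $c_1k+c_2$, we give a deterministic $(2+\rho)$-approximation and a randomized $O(\sqrt{\log(2+\rho)})$-approximation, where $\rho=c_2/c_1$ (Theorem 7).
3) We prove a lower bound of $\Omega(\sqrt{\log n}/\log\log n)$ on routing trees, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O((\log\log N)^2)})$. It holds for unit costs, and for costs $c_1k+c_2$ with $\rho=n$ (Theorem 11).
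4) We show that the integrality gap on routing trees is $\Theta(\sqrt{\log n})$ (Theorem 12).

## II. PRELIMINARIES

This section defines the model and the linear relaxation, and states the published results that we use.

### A. Network and Flow Models

There are $n\ge2$ switches and a set $\Gamma$ of $m$ flows. Each flow follows a simple route and matches exactly one wildcard, which is the same at all switches. A *request* $u=(v,r)$ consists of a switch $v$ and a wildcard $r$. It covers the set $\Gamma_u$ of flows that visit $v$ and match $r$, and it has a cost $c_u>0$. We ignore requests that cover no flow.

The costs are *affine* if $c_u=c_1|\Gamma_u|+c_2$ for all $u$, with $c_1>0$ and $c_2\ge0$. We then write $\rho=c_2/c_1$. The bandwidth model of [1] has $(c_1,c_2)=(96,188)$, and its delay model has $(c_1,c_2)=(0.19,1.21)$.

The *tail* of a flow at switch $v$ is the part of its route from $v$ onward. The *route diversity* $d$ is the maximum, over requests $u=(v,r)$, of the number of distinct tails at $v$ among the flows of $\Gamma_u$. A *tree instance* is an instance with $d=1$. Destination wildcards with destination-based single-path forwarding always give a tree instance.

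In a tree instance, the parent of $(v,r)$ is $(v',r)$, where $v'$ follows $v$ on the common tail. This makes the requests the nodes of a rooted forest. The requests covering a flow form a path from some node to a root. Hence a request contains the flows of its descendants, and incomparable requests have disjoint flow sets.

Conversely, take a rooted forest whose nodes are placed on switches, with at most one node of each tree on each switch, and start flows at some of its nodes. Link the switches of each parent and child, and attach one destination for each tree to the switch of its root. This realizes the forest with destination wildcards and destination-based forwarding.

### B. Cost-Optimized Flow Statistics Collection (CO-FSC)

A *cover* is a set of requests that covers all flows. The *load* of a switch is the total cost of its chosen requests. CO-FSC asks for a cover with the least maximum load, denoted by OPT. We use the following relaxation, denoted by $LP(T)$:

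$$
\begin{cases}
\sum_{u:\,\gamma\in\Gamma_u}x_u\ge1, & \text{for each flow }\gamma,\\
\sum_{u\text{ at }v}c_ux_u\le T, & \text{for each switch }v,\\
x_u=0, & \text{if }c_u>T,\\
0\le x_u\le1, & \text{for each request }u.
\end{cases}\tag{1}
$$

This is the relaxation of [1], with expensive requests removed as in [4]. Let $T^*$ be the least feasible $T$. Then $T^*\le\mathrm{OPT}$, and $T^*$ can be computed by solving one linear program for each distinct cost value.

### C. Known Results

*Lemma 1 (Beck and Fiala [5]):* Consider rational numbers and a family of sets of their indices, with each index in at most $t$ sets. In polynomial time, each number can be rounded up or down to an integer so that the sum over each set changes by at most $t$.

*Lemma 2 (Moser and Tardos [6]):* Consider events determined by independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD\le1$, then repeatedly resampling the variables of an occurring event reaches an outcome that avoids all events. The expected number of resamplings is linear in the number of events.

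A *Label Cover* instance consists of a bipartite graph $(Y_0,Y_1,E)$, a label set $[L]=\{1,\dots,L\}$, and a map $\pi_e:[L]\to[L]$ for each edge $e$. A labeling $\varphi$ satisfies $e=(y_0,y_1)$ if $\pi_e(\varphi(y_0))=\varphi(y_1)$.

*Lemma 3 (PCP theorem and parallel repetition [7], [8]):* There is a constant $\alpha>0$ with the following property. Given a 3-CNF formula of size $N$ and an integer $k\ge1$, one can construct in time $N^{O(k)}$ a Label Cover instance with $L=2^{O(k)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-\alpha k}$ fraction of them.

## III. ALGORITHMS FOR CO-FSC

### A. Algorithm Design for Arbitrary Costs

We first describe a two-phase rounding algorithm (*Section III-A.1*), and then analyze it (*Section III-A.2*).

*1) A Two-Phase Rounding Algorithm:* The algorithm, called TP-FSC, splits the fractional coverage of each flow into a part near the end of the route and a part farther away. In the first phase, each switch samples about $K$ times its fractional share of requests. The near part of a flow is then missed with probability $e^{-\Omega(K)}$. The second phase covers the missed flows in their far parts. It overloads a switch only if $K$ different wildcards were missed, which has probability $e^{-\Omega(K^2)}$.

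The input is a solution $x$ of $LP(T)$. Let $\Delta$ be the maximum of $|\Gamma_u|$ over the requests with $x_u>0$, and set

$$H=\Delta+1,\qquad K=\left\lceil\max\{12\sqrt{\ln H},\ 8\ln d\}\right\rceil.$$

*Slots.* Following Shmoys and Tardos [9], we sort the requests of each switch by nonincreasing cost and lay them on a line as consecutive intervals of lengths $x_u$. We cut the line into unit pieces $\sigma_1,\sigma_2,\dots$, called *slots*, of which the last may be shorter. Let $x_{u\sigma}$ be the length of $u$ inside slot $\sigma$, and let $\hat c(\sigma)$ be the largest cost of a request with $x_{u\sigma}>0$. We have $\hat c(\sigma_1)\le T$ and $\hat c(\sigma_{j+1})\le\sum_uc_ux_{u\sigma_j}$. Hence, at each switch,

$$\sum\nolimits_j\hat c(\sigma_j)\le2T.\tag{2}$$

*Tokens.* We apply Lemma 1 to the positive numbers $3Hx_{u\sigma}$. There is one set for each slot. There is also one set for each flow $\gamma$, consisting of the pairs $(u,\sigma)$ with $\gamma\in\Gamma_u$. Each pair lies in at most $H$ sets.

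If $3Hx_{u\sigma}$ is rounded to $a$, we put $a$ distinct *tokens* owned by $u$ in slot $\sigma$. Each slot then holds at most $4H$ tokens, and the requests of each flow together own at least $2H$ tokens.

*Heads and bodies.* Fix an order on the tokens of each request. For each flow, list the tokens of its requests, starting at the last switch of its route and moving backward. The first $H$ tokens form the *head* of the flow, and the next $H$ form its *body*. Different flows may have the same head.

Alg. 1 completes the description.

---
**Algorithm 1** TP-FSC: Two-Phase Rounding for FSC

1. **Step 1: Discretizing the Solution.** Construct the slots, tokens, heads and bodies. Give each slot $4H$ cells, and put its tokens in distinct cells.
2. **Step 2: Sampling at the Switches.** Each slot draws $K$ cells independently and uniformly. The tokens in these cells are *marked*.
3. **Step 3: Covering the Missed Flows.** Each distinct head $\eta$ draws an independent uniform $\theta_\eta\in[H]$. If $\eta$ has no marked token, *select* the $\theta_\eta$-th body token of every flow with head $\eta$.
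4. **Step 4: Resampling.** Let $\mathcal B_\sigma$ be the event that the selected tokens in slot $\sigma$ have at least $K$ distinct owners. While some $\mathcal B_\sigma$ occurs, redraw the variables that determine it, and recompute the marks and selections.
5. Return the owners of all marked or selected tokens.
---

*2) Performance Analysis:* Every flow has a marked token in its head or a selected token in its body, so the output is a cover. On termination, each slot contributes at most $2K$ requests. By Eq. (2), every load is at most $4KT$. It remains to verify the condition of Lemma 2.

*Probability of a Bad Event:* Call $(t,\eta,j)$ an *occurrence* of token $t$ if $t$ is the $j$-th body token of a flow with head $\eta$. If $t$ is owned by $(v,r)$, the list of the flow up to $t$ is determined by its tail at $v$. Thus each token has at most $d$ occurrences, and each slot has at most $4Hd$.

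If $\mathcal B_\sigma$ occurs, then $\sigma$ has $K$ occurrences with distinct owners such that, for each of them, $\theta_\eta=j$ and $\eta$ has no marked token. Fix $K$ occurrences with distinct owners. These owners lie at one switch, so they have distinct wildcards. Therefore the $K$ heads are pairwise disjoint.

The conditions on the variables $\theta_\eta$ hold with probability $H^{-K}$. Suppose that slot $\tau$ holds $a_\tau$ of the $KH$ tokens in these heads. Independently of the variables $\theta_\eta$, all these tokens are unmarked with probability

$$\prod\nolimits_\tau\left(1-\frac{a_\tau}{4H}\right)^K\le e^{-K^2/4}.$$

We have $4^K/K!<11$, $d^K\le e^{K^2/8}$ and $K^2\ge144\ln H$. Hence

$$\Pr[\mathcal B_\sigma]\le\frac{(4Hd)^K}{K!}\,H^{-K}e^{-K^2/4}\le11e^{-K^2/8}\le11H^{-18}.\tag{3}$$

*Dependencies:* Call two slots, possibly equal, *neighbors* if each contains one of the first $2H$ tokens of the same flow. A slot has at most $4H\cdot\Delta\cdot2H\le8H^3$ neighbors.

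Attach the draws of Step 2 to their slots, and attach $\theta_\eta$ to the slot of the first token of $\eta$. Then $\mathcal B_\sigma$ is determined by variables attached to neighbors of $\sigma$. It therefore shares variables with at most $64H^6$ events. Since $H\ge2$,

$$e\cdot11H^{-18}\cdot64H^6\le 704e/4096<1.$$

So Lemma 2 applies, and we have proved the following.

*Lemma 4:* Given a solution of $LP(T)$ whose support has at most $\Delta$ flows per request, TP-FSC finds in expected polynomial time a cover with maximum load $O(\sqrt{\log(\Delta+1)}+\log d)\cdot T$.

To bound $\Delta$, we keep only one flow from each class of flows with the same wildcard and route, and leave all costs unchanged. This does not change the set of covers. For each wildcard, at most $d$ distinct routes start at any switch, so now $\Delta\le nd$. Taking $T=T^*$ gives our first main result.

*Theorem 5:* For arbitrary costs, TP-FSC finds in expected polynomial time a cover with maximum load $O(\sqrt{\log n}+\log d)\cdot T^*$. In particular, it is an $O(\sqrt{\log n})$-approximation on tree instances.

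### B. Algorithm Design for Affine Costs

This section considers tree instances and removes the dependence on $n$ for affine costs.

*1) An Iterative Rounding Algorithm:* Write $w_u=|\Gamma_u|$. The algorithm, called IR-FSC, receives a vector $x\ge0$ that satisfies the covering constraints of a set $\Gamma'\subseteq\Gamma$. It also receives numbers $M$ and $\kappa$ such that $w_u\le M$ and $c_u\le\kappa w_u$ whenever $x_u>0$.

We first normalize $x$. Working down from the roots, we replace $x_u$ by the smaller of $x_u$ and one minus the current sum over the proper ancestors of $u$. The values along each flow of $\Gamma'$ now sum to exactly 1. Call $u$ *saturated* if $x_u>0$ and the sum from the root to $u$ is 1. We set $x_u=0$ unless $u$ is saturated or has a saturated descendant.

Let $F_0$ be the support of $x$, viewed as a forest under the ancestor relation. Every root-to-leaf path of $F_0$ has sum 1, and the requests of each flow of $\Gamma'$ include such a path.

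During the rounding, $F$ denotes the forest of the nodes with $0<x_u<1$. A switch $v$ is *critical* if

$$\sum\nolimits_{u\in F,\ u\text{ at }v}w_u(1-x_u)>M.$$

---
**Algorithm 2** IR-FSC: Iterative Rounding for FSC

1. **Step 1: Normalizing the Solution.** Compute $F_0$.
2. **Step 2: Rounding.** While $F$ is nonempty:
   - Find a nonzero vector, supported on $F$, whose addition preserves the sum on each root-to-leaf path of $F$ and the fractional load of each critical switch.
   - Move $x$ along this vector until a coordinate in $F$ reaches 0 or 1.
3. Return $\{u:x_u=1\}$.
---

*2) Performance Analysis:* Every root-to-leaf path of $F_0$ keeps sum 1. Indeed, if such a path contains a node of value 1, it avoids $F$. Otherwise, its positive nodes form a root-to-leaf path of $F$, since a positive descendant of the last one would give a path of sum greater than 1. In both cases the next move preserves the sum. Thus the output covers $\Gamma'$.

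We next show that the required vector exists. Let $\mathcal L$ be the set of leaves of $F$, and let $\mathcal I$ be the set of its other nodes. The set $\mathcal I$ is nonempty, because an isolated node of $F$ would have value 1. The leaves at or below a node $u$ have disjoint flow sets contained in $\Gamma_u$. Since each root-to-leaf path of $F$ has sum 1,

$$\sum_{u\in F}w_ux_u\ \ge\ \sum_{u\in F}x_u\sum_{\ell\in\mathcal L\text{ at or below }u}w_\ell\ =\ \sum_{\ell\in\mathcal L}w_\ell.$$

It follows that

$$\sum_{u\in F}w_u(1-x_u)\le\sum_{u\in\mathcal I}w_u\le|\mathcal I|\,M.\tag{4}$$

So fewer than $|\mathcal I|$ switches are critical. Step 2 imposes fewer than $|\mathcal L|+|\mathcal I|=|F|$ homogeneous equations on $|F|$ variables, and a nonzero solution exists. Each iteration shrinks $F$, so the running time is polynomial.

The load of a switch does not increase before the first time at which it is not critical. From then on, it can increase by at most the sum of $c_u(1-x_u)$ over its nodes in $F$ at that time. This sum is at most $\kappa M$, which proves the following.

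*Lemma 6:* IR-FSC covers $\Gamma'$, and the load of each switch exceeds its initial fractional load by at most $\kappa M$.

Now let the costs be affine, and let $x$ solve $LP(T^*)$. We can take $M=T^*/c_1$ and $\kappa=c_1+c_2$. Lemma 6 then gives maximum load at most $(2+\rho)T^*$.

For $\rho>1$, we can also combine the two algorithms. Call a request *large* if $w_u\ge\rho$, and *small* otherwise. Let $\Gamma'$ consist of the flows that receive coverage at least $1/2$ from large requests, and put $x'_u=\min\{1,2x_u\}$.

- On the large requests, $x'$ fractionally covers $\Gamma'$, and we can take $\kappa=2c_1$. Lemma 6 covers $\Gamma'$ with maximum load at most $4T^*$.
- On the small requests, $x'$ solves $LP(2T^*)$ for the other flows, with $\Delta\le\rho$. Lemma 4 covers them with maximum load $O(\sqrt{\log(2+\rho)})\cdot T^*$.

The union of the two sets of requests is a cover.

*Theorem 7:* On tree instances with affine costs, CO-FSC has a deterministic polynomial-time $(2+\rho)$-approximation. It also has an $O(\sqrt{\log(2+\rho)})$-approximation that runs in expected polynomial time.

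### C. Discussion

- **The measured cost models.** On tree instances, Theorem 7 gives factors below 3.96 and 8.37 for the bandwidth and delay models of [1]. The CPU-weighted costs of [1] are covered by Theorem 5.
- **The dependence on route diversity.** The term $\log d$ in Theorem 5 is necessary. Given a Set Cover instance with sets $A_0,\dots,A_{p-1}$, take a complete network with $p$ switches, $p$ wildcards and unit costs. For each wildcard $j$ and each element, route a flow through the switches $a+j\bmod p$ for which $A_a$ contains that element. Using a set cover of size $\lambda$ for all wildcards gives load $\lambda$ on every switch. Conversely, at maximum load $\lambda$, some wildcard uses at most $\lambda$ requests. Both $d$ and $n$ are at most the size of the Set Cover instance. Its logarithmic hardness [10] therefore makes the factor $O(\sqrt{\log n})+o(\log d)$ NP-hard.

## IV. HARDNESS OF CO-FSC ON ROUTING TREES

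For an integer $C\ge2$, we reduce Label Cover to distinguishing $\mathrm{OPT}\le1$ from $\mathrm{OPT}>C$ with unit costs.

We grow $O(C)$ trees together, tracking one node in each. Every round splits the trees into two sides. A satisfying labeling covers almost all tracked nodes of one side, and after $O(\log C)$ rounds it leaves at most one relevant node uncovered. Without a good labeling, we can steer all tracked nodes past any solution of load $C$. The number of tracked nodes never grows, and this keeps the logarithm of the instance size close to $C^2$.

### A. Parameters

Let $W=34C$ and $h=\lceil8\ln W\rceil$. Choose words $b_1,\dots,b_W\in\{0,1\}^h$ with pairwise Hamming distance at least $h/4$. They can be chosen greedily, because by Hoeffding's inequality a ball of radius $h/4$ contains at most an $e^{-h/8}\le1/W$ fraction of all words.

Given a formula of size $N$, apply Lemma 3 with $k=O(\log C)$ chosen so that

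$$2^{-\alpha k}<(2CW)^{-2}.\tag{5}$$

The Label Cover instance has size $N^{O(\log C)}$, and $L=C^{O(1)}$.

We construct $W$ trees, indexed by $s\in[W]$. Their roots all lie on one *root switch*. A *frontier* on a set $S\subseteq[W]$ is a choice of one node $z_s$ in tree $s$ for each $s\in S$.

### B. The Filter Gadget

A *filter* is built for a Label Cover vertex $y$ and a frontier on a set $S$. A *configuration* of the filter consists of a frontier on $S$ and a set $\Lambda_s\subseteq[L]$ for each $s\in S$. The initial configuration has the given frontier, and $\Lambda_s=[L]$ for all $s$.

Index $s$ is *finished* if $|\Lambda_s|<2C$. A configuration is *terminal* if fewer than $2C$ indices are unfinished. Its *list* is then the union of the sets $\Lambda_s$ over the finished indices. A list has at most $2CW$ labels.

Every nonterminal configuration is expanded as follows.

1) Fix a set $R$ of $2C$ unfinished indices. Fix pairwise disjoint sets $Z_s\subseteq\Lambda_s$, for $s\in R$, with $|Z_s|=\lfloor|\Lambda_s|/(2C)\rfloor$.
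2) Create a new switch. For each $s\in R$, place on it a new child $z'_s$ of $z_s$, and give this child the *tag* $(y,Z_s)$.
3) For every $A\subseteq R$ with $|A|=C$, create a successor configuration. In it, each $s\in A$ *advances*: $z_s$ is replaced by $z'_s$, and $\Lambda_s$ is replaced by $\Lambda_s\setminus Z_s$. All other indices are unchanged.

The sets $Z_s$ can be chosen greedily in order of nondecreasing $|\Lambda_s|$. When $s$ is processed, at most $(2C-1)\lfloor|\Lambda_s|/(2C)\rfloor$ labels have been used, so enough remain.

An advance removes at least a $1/(4C)$ fraction of $\Lambda_s$ and leaves it nonempty. Along any sequence of successors, each index therefore advances at most $4C\ln L$ times. Each step makes $C$ advances, so there are at most $4W\ln L$ steps. A configuration has at most $4^C$ successors. Hence the number of configurations of a filter is at most

$$Q=2\cdot4^{4CW\ln L}=2^{O(C^2\log C)}.\tag{6}$$

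### C. Construction of the Network

The roots form the only frontier of level 0. For each round $t=1,\dots,h$ and each frontier of level $t-1$, we do the following.

1) For $\beta\in\{0,1\}$, let $S_\beta=\{s:b_s(t)=\beta\}$. For each $y\in Y_\beta$, build a new filter for $y$ on the restriction of the frontier to $S_\beta$.
2) Consider each edge $e=(y_0,y_1)$ and each pair of terminal configurations of the filters for $y_0$ and $y_1$. Let $B_0$ and $B_1$ be their lists. If
$$\pi_e(B_0)\cap B_1=\emptyset,\tag{7}$$
the union of their two frontiers becomes a frontier of level $t$.

Each frontier is stored with its *history*, namely the edges and configurations that produced it in all rounds so far. Frontiers with different histories are treated as different.

In a history, an index *fails* in round $t$ if it is unfinished in the terminal configuration of its side. Fewer than $4C$ indices fail in each round. For a frontier of level $h$, call an index *good* if it fails in fewer than $h/8$ rounds. Fewer than $4Ch/(h/8)=32C$ indices are not good, so more than $2C$ are good.

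For each frontier of level $h$, we create a *source switch*. For each good index $s$, we place on it a new child of $z_s$ and start one flow at that child. Finally, we delete all nodes that cover no flow, and give the remaining nodes unit cost.

Every switch holds at most one node of each tree. By Section II-A, the result is a destination-based tree instance. Its routes have at most $2+4Ch\ln L=O(C\log^2C)$ switches.

There are at most $(|E|Q^2)^t$ frontiers of level $t$. Each creates at most $(|Y_0|+|Y_1|)Q$ switches and at most $W$ flows. By Eq. (6), the number of switches, the number of flows and the construction time are all bounded by a number

$$n_0=2^{O((\log N+C^2)\log^2C)}.\tag{8}$$

### D. Analysis of the Reduction

*Lemma 8:* If a labeling $\varphi$ satisfies all edges, then $\mathrm{OPT}\le1$.

*Proof:* Choose every node whose tag $(y,Z)$ has $\varphi(y)\in Z$. The tags on one switch have the same vertex and disjoint sets, so we choose at most one node per switch. No node of a source switch has been chosen. It suffices to show that each source switch has at most one uncovered flow, because that flow can then be collected there.

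Consider the history of a source switch, and suppose that its flow in tree $s$ is uncovered. In any round, let $y$ be the vertex of the filter containing $s$. Each set removed from $\Lambda_s$ is the tag set of a node on the route of this flow, and that node was not chosen. Hence $\varphi(y)$ is still in $\Lambda_s$ in the terminal configuration.

Suppose that the flows of two good indices $s$ and $s'$ are both uncovered. Their words differ in at least $h/4$ rounds, and together they fail in fewer than $h/4$ rounds. So in some round they are on opposite sides and both are finished. For the edge $e=(y_0,y_1)$ of that round, we get $\varphi(y_0)\in B_0$ and $\varphi(y_1)\in B_1$. Since $\varphi$ satisfies $e$, this contradicts Eq. (7). □

*Lemma 9:* If every labeling satisfies less than a $(2CW)^{-2}$ fraction of the edges, then $\mathrm{OPT}>C$.

*Proof:* Let $X$ contain at most $C$ requests at each switch. We regard deleted nodes as lying outside $X$. Call a frontier *clean* if, for each of its indices $s$, no node on the path from the root to $z_s$ is in $X$, except possibly the root. We show by induction that every level has a clean frontier. This is clear for level 0.

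Take a clean frontier of level $t-1$, and consider its filter for any vertex $y$. The initial configuration is clean. At a clean nonterminal configuration, at least $C$ of the $2C$ new nodes lie outside $X$, so some successor is clean. The filter therefore has a clean terminal configuration. Fix one, and let $B_y$ be its list.

Suppose that $\pi_e(B_{y_0})\cap B_{y_1}\ne\emptyset$ for every edge $e=(y_0,y_1)$. Label each vertex by an independent uniform element of its list, or arbitrarily if the list is empty. Each edge is then satisfied with probability at least $(2CW)^{-2}$, contrary to the hypothesis. So Eq. (7) holds for some edge, and its two configurations give a clean frontier of level $t$.

Now take the source switch of a clean frontier of level $h$. More than $2C$ flows start there, all in different trees. By cleanness, $X$ can cover them only at this switch or at the root switch. It has at most $2C$ requests at these two switches, and each covers at most one of these flows. Thus $X$ is not a cover. □

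Together with Eqs. (5) and (8), these lemmas give the following reduction.

*Lemma 10:* Given a 3-CNF formula of size $N$ and an integer $C\ge2$, one can construct in time $2^{O((\log N+C^2)\log^2C)}$ a unit-cost tree instance with $34C$ destinations and routes of $O(C\log^2C)$ switches. If the formula is satisfiable, then $\mathrm{OPT}\le1$. Otherwise, $\mathrm{OPT}>C$.

*Theorem 11:* There is a constant $\varepsilon>0$ such that the following hold on destination-based tree instances, both for unit costs and for affine costs whose coefficients are part of the input.

1) For every sufficiently large constant $f$, it is NP-hard to approximate CO-FSC within $\varepsilon f/\log^2f$ when routes have at most $f$ switches.
2) A randomized polynomial-time algorithm with factor $\varepsilon\sqrt{\log n}/\log\log n$ for all large $n$ would imply $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O((\log\log N)^2)})$. For a deterministic algorithm, BPTIME can be replaced by DTIME. For affine costs, this holds with $\rho=n$.

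*Proof:* Lemma 10 gives a gap of $C$ for unit costs. For affine costs, set $c_1=1$ and $c_2=n_0$. Every cost then lies between $n_0$ and $2n_0$, so the gap is at least $C/2$.

For the first statement, choose a constant $C=\Theta(f/\log^2f)$ for which the routes have at most $f$ switches. The reduction then takes polynomial time.

For the second statement, choose $C=\lceil\sqrt{\log N}\rceil$. We can take $n_0=N^{\Theta((\log\log N)^2)}$, and we add idle switches until $n=n_0$. Then $C=\Omega(\sqrt{\log n}/\log\log n)$. For small enough $\varepsilon$, the algorithm decides satisfiability in time polynomial in $n_0$. □

In particular, the dependence on $\rho$ in Theorem 7 is optimal up to a factor $O(\log\log\rho)$ when $\rho$ is part of the input.

The hardness also holds for shortest-path routing. Number the switches in order of creation, and let the weight of a link be the absolute difference of its two numbers. The numbers decrease along every route, so every route is a shortest path.

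A single filter without labels gives an unconditional bound.

*Theorem 12:* The worst-case ratio $\mathrm{OPT}/T^*$ over tree instances with $n$ switches is $\Theta(\sqrt{\log n})$.

The proof is given in the Appendix.

## V. RELATED WORKS

CeMon [11] chooses switches to poll so as to reduce the total communication cost. Xu *et al.* [1] formulated the min-max problem with wildcard requests, measured the affine cost models, and gave the $f$-approximation. They also stated that CO-FSC is NP-hard, but gave no inapproximability factor. Our lower bound does not use their argument. CO-FSC is a case of covering with group budgets, which was studied by Chekuri and Kumar [2].

When every wildcard matches one flow and costs are arbitrary, CO-FSC is makespan minimization on unrelated machines. Lenstra, Shmoys and Tardos [4] gave a 2-approximation for that problem. For $\rho=0$, Theorem 7 extends its restricted-assignment case to jobs that can be split along a tree. Alg. 2 follows the constraint-dropping method of Beck and Fiala [5].

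The closest problem on trees is resource minimization for fire containment, in which one tree must be cut with few nodes per level. Chalermsook and Chuzhoy [12] showed that its integrality gap is $\Theta(\log^*n)$. Adjiashvili, Baggio and Zenklusen [13] obtained a constant factor, using a count of fractional nodes related to the one in Section III-B. Blauth, Nöbel and Zenklusen [14] obtained the optimal factor 2. Theorem 11 shows that no constant factor is possible when the budgets belong to switches that are shared by several trees.

The decoding of short label lists in Lemma 9 is standard and goes back to Lund and Yannakakis [15]. Reductions that build each layer on the possible outcomes of the previous layer were used by Chuzhoy and Naor [16] to prove $\Omega(\log\log n)$ hardness for scheduling and congestion problems. Here, the filter and the repeated splitting of one fixed set of trees avoid a doubly exponential growth in size.

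## VI. CONCLUSION

Under destination-based routing, CO-FSC has a randomized $O(\sqrt{\log n})$-approximation. This factor is optimal up to $O(\log\log n)$ unless NP has randomized quasi-polynomial-time algorithms. For every fixed affine cost model, the factor is a constant. These are worst-case results, and we have not evaluated the algorithms experimentally. It remains open to close the $\log\log n$ gap, and to find the corresponding bounds for the control-link objective of [1].

## APPENDIX
### PROOF OF THEOREM 12

*Proof:* The upper bound follows from Theorem 5.

For the lower bound, place the roots of $3C$ trees on one switch, and build one filter on these roots without label sets or tags. An index is now finished once it has advanced $2C$ times. The other rules are unchanged. In each terminal configuration, start a flow at $z_s$ for each finished index $s$. There are more than $C$ such indices. Delete the nodes that cover no flow, and use unit costs.

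Every flow meets exactly $2C$ nonroot nodes, and every nonroot switch holds at most $2C$ nodes. Setting $x_u=1/(2C)$ on the nonroot nodes therefore solves $LP(1)$.

Let $X$ contain at most $C$ requests per switch. As in Lemma 9, some terminal configuration is clean. It has more than $C$ flows in different trees, and $X$ can cover them only at the root switch. Hence $\mathrm{OPT}>C$.

A sequence of successors has at most $3C\cdot2C/C=6C$ steps, and each configuration has at most $4^C$ successors. So the instance has $2^{O(C^2)}$ switches. For a given large $n$, we take $C=\Theta(\sqrt{\log n})$ and add idle switches. □
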